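# Limits of the bias-corrected support vector machine with Laplace and other product kernels in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias-corrected support vector machine (BC-SVM) with the Gaussian kernel is known to be consistent for high-dimension, low-sample-size data under a fourth-moment model. The Laplace ($L_1$) kernel was left open. We show that, for fixed sample sizes, the Gaussian kernel is the only kernel with this property in a broad class of infinitely divisible product kernels. For any other member, there are populations with identity covariance and squared mean distance of the order of the dimension $d$ on which no classifier based on the kernel is appreciably better than guessing. For the Laplace kernel, identity covariance, bounded coordinates and $N\le d^{1/11}$ observations in classes of comparable size, the squared mean distance needed in the worst case has order $d/N$. Above this order the uncorrected SVM is already consistent. We then assume independent components and coordinate variances of constant order, and find the exact order of the worst-case signal needed by the Laplace BC-SVM for fixed $N$. If $\mathrm{tr}(\boldsymbol\Sigma_i^2)\asymp d$ and the characteristic functions of the components decay like $|t|^{-\beta}$, this order is $d^{3/4-\beta/2}$, $d^{1/2}\log d$ or $d^{1/2}$ according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$.

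**Keywords** Geometric representation · HDLSS · Laplace kernel · Lower bound · Variance inequality

## 1 Introduction

We study two-class classification when the dimension $d$ far exceeds the sample size, the so-called HDLSS setting. For $i=1,2$, let $\Pi_i$ be a distribution on $\mathbb R^d$ with mean $\boldsymbol\mu_i$ and covariance matrix $\boldsymbol\Sigma_i$, from which $n_i\ge2$ observations are drawn. A further observation $\boldsymbol x_0$ is to be classified, and all observations are independent. Put $N=n_1+n_2$ and $\Delta_\mu=\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2$. Throughout, $d\to\infty$, $N$ is fixed or diverges, $\mathrm{tr}(\boldsymbol\Sigma_i)\asymp d$ and $\Delta_\mu=O(d)$.

Hall et al. (2005) analyzed the linear SVM through a geometric representation of HDLSS data. Chan and Hall (2009) and Nakayama et al. (2017) corrected its bias. Nakayama et al. (2020) defined the BC-SVM for a general kernel and proved its consistency for the linear and Gaussian kernels under a fourth-moment model of the type of Bai and Saranadasa (1996). They reported good simulation results for the Laplace kernel and left its theory open in their Remark 5. Nakayama (2026a, b) treated strong spikes and outliers for the linear SVM.

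Sarkar and Ghosh (2018), Chakraborty and Zhang (2021) and Zhu and Shao (2021) showed that tests based on $L_1$-type distances detect marginal differences that the Euclidean distance misses. Roy et al. (2022) obtained consistent classifiers from such distances. These works secure concentration of the distances by assuming it, or by assuming weak dependence of the coordinatewise terms. The negative results of Zhu and Shao (2021) for the $L_1$ distance concern populations with equal or nearly equal marginals. We ask whether conditions on moments and on $\boldsymbol\Sigma_i$ can replace such assumptions, as they do for the Gaussian kernel.

A toy example shows the difficulty. Let $f$ be uniform on $[0,1/2]$, let $u_r,v_r$ be independent random signs, and put

$$x_r=u_r(1-f^2)^{1/2}+v_rf,\qquad r=1,\dots,d.\tag{1}$$

Given $f$, the coordinates are independent with mean 0 and variance 1. Hence the covariance matrix is $\boldsymbol I_d$, and $\|\boldsymbol x-\boldsymbol x'\|^2/d\to2$ for an independent copy $\boldsymbol x'$. In contrast, $\|\boldsymbol x-\boldsymbol x'\|_1/d$ has the random limit

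$$\tfrac12\{(1-f^2)^{1/2}+(1-f'^2)^{1/2}+\max(f,f')\}.\tag{2}$$

We use latent variables of this kind to hide the class of $\boldsymbol x_0$ in total variation. The lower bounds therefore hold for every scale parameter and every bias correction.

In Sect. 2, we give the setup. In Sect. 3, we characterize the Gaussian kernel and obtain the threshold $d/N$ for the Laplace kernel. In Sect. 4, we prove a variance inequality for the $L_1$ distance under independent components, deduce the consistency of the Laplace BC-SVM, and show that the signal condition is sharp for fixed $N$. All proofs are in Sect. 5.

## 2 SVM with product kernels in HDLSS settings

### 2.1 Setup

Let $\mathcal H$ be the set of nonzero functions

$$h(x)=ax^2+\int_{(0,\infty)}(1-\cos tx)\,\Lambda(dt),\qquad a\ge0,\quad\int\min(1,t^2)\,\Lambda(dt)<\infty,\tag{3}$$

that are continuously differentiable on $(0,\infty)$. Here $\Lambda$ is a nonnegative measure. For $h\in\mathcal H$ and $\xi>0$, we consider the kernel

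$$k(\boldsymbol x,\boldsymbol y)=\exp\{-D_h(\boldsymbol x,\boldsymbol y)/\xi\},\qquad D_h(\boldsymbol x,\boldsymbol y)=\sum_{r=1}^dh(x_r-y_r).$$

By the Lévy–Khintchine formula, (3) describes all continuous even $h$ with $h(0)=0$ for which $k$ is positive semidefinite for every $\xi$. The Gaussian kernel has $h(x)=x^2$ and the Laplace kernel has $h(x)=|x|$. Other members of $\mathcal H$ are $|x|^p$ for $0<p<2$, $\log(1+x^2)$ and $1-e^{-x^2}$.

Write the training sample as $\boldsymbol x_1,\dots,\boldsymbol x_N$, with labels $t_j=(-1)^i$ for $\boldsymbol x_j\in\Pi_i$. Let $\phi$ be a feature map of $k$. The hard-margin SVM $\hat y(\boldsymbol x)=\langle\boldsymbol w,\phi(\boldsymbol x)\rangle+b$ minimizes $\|\boldsymbol w\|^2/2$ subject to $t_j\hat y(\boldsymbol x_j)\ge1$ for all $j$.

Let $\hat\Delta_*$ be the squared distance between the two class means of the $\phi(\boldsymbol x_j)$. Let $\hat\eta_i$ be the average of $1-k$ over distinct pairs in the $i$th sample. The BC-SVM of Nakayama et al. (2020) chooses $\Pi_1$ when

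$$\hat y_{BC}(\boldsymbol x_0)=\hat y(\boldsymbol x_0)-(\hat\eta_1/n_1-\hat\eta_2/n_2)/\hat\Delta_*$$

is negative, and $\Pi_2$ otherwise. We write $e(i)$ for the error probability when $\boldsymbol x_0\in\Pi_i$. A classifier is *consistent* if $e(1)+e(2)\to0$.

### 2.2 Known results

Theorem 2 of Nakayama et al. (2020) states that the BC-SVM is consistent under the following condition, which combines their (A-i) and (A-i′) for kernels with $k(\boldsymbol x,\boldsymbol x)=1$.

**(A-i)** There are numbers $\kappa_{11},\kappa_{22}\le1$ and $\kappa_{12}=\kappa_{21}$, possibly depending on $d$, with $\Delta=\kappa_{11}+\kappa_{22}-2\kappa_{12}>0$ and the following property. Uniformly in $0\le j<l\le N$, we have $k(\boldsymbol x_j,\boldsymbol x_l)=\kappa_{ii'}+o_P(\Delta)$ when $\boldsymbol x_j\in\Pi_i$ and $\boldsymbol x_l\in\Pi_{i'}$.

Their fourth-moment model is as follows.

**(A-ii)** An observation from $\Pi_i$ has the form $\boldsymbol\mu_i+\boldsymbol\Gamma_i\boldsymbol z$, where $\boldsymbol z$ has mean zero, identity covariance and uniformly bounded fourth moments. Moreover, $E(z_r^2z_s^2)=1$ and $E(z_rz_sz_tz_u)=0$ whenever $r\ne s,t,u$.

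By their Corollary 3, the linear BC-SVM is consistent under (A-ii) and

$$n_i\,\mathrm{tr}(\boldsymbol\Sigma_i^2)/\Delta_\mu^2\to0\quad\text{for }i=1,2.\tag{4}$$

When $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2$ and $\xi=d$, their Corollary 5 gives the same conclusion for the Gaussian kernel, because their condition (C-iii) then reduces to (4).

### 2.3 Classifiers based on kernel values

An *$h$-rule* is any classifier, possibly randomized, that depends on $\boldsymbol x_0$ only through

$$\boldsymbol Y=(D_h(\boldsymbol x_0,\boldsymbol x_1),\dots,D_h(\boldsymbol x_0,\boldsymbol x_N))^{\mathrm T}.$$

It may use the labeled training sample in any way, and it may know $\Pi_1$ and $\Pi_2$. For $h(x)=|x|$ we call it an *$L_1$-rule*. Hard- and soft-margin SVMs with any intercept correction and any cross-validated $\xi$ are $h$-rules. So are the coordinatewise classifiers of Roy et al. (2022).

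## 3 Lower bounds under the fourth-moment model

Our examples have a *masking part* and an independent *signal part*. The masking part has at most $d/2$ coordinates and the same law in both populations. The signal part consists of the remaining $d_0\ge d/2$ coordinates. These are independent and uniform on $[-\sqrt3,\sqrt3]$ under $\Pi_1$, and each is shifted by $\nu=(\Delta_\mu/d_0)^{1/2}$ under $\Pi_2$. Thus $\Pi_2$ is a translate of $\Pi_1$.

### 3.1 A characterization of the Gaussian kernel

Let the masking part consist of $m$ independent groups of $\lfloor d/(2m)\rfloor$ coordinates, each generated as in (1) with its own $f$. Given the latent variables, the centered coordinates are independent and standardized. Hence (A-ii) holds and $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2=\boldsymbol I_d$.

**Theorem 1** *Suppose that $h\in\mathcal H$ is not a multiple of $x^2$. Fix $n_1,n_2$ and $\varepsilon\in(0,1)$. There are $m$ and $c>0$ such that, for the above populations with $\Delta_\mu\le cd$, every sequence of $h$-rules satisfies*

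$$\liminf_{d\to\infty}\{e(1)+e(2)\}\ge1-\varepsilon.\tag{5}$$

Random guessing gives $e(1)+e(2)=1$. On the same populations, the Gaussian BC-SVM is consistent as soon as $\Delta_\mu/d^{1/2}\to\infty$.

**Corollary 1** *Let $h\in\mathcal H$ and fix $n_1,n_2$. The BC-SVM can be made consistent by a choice of $\xi$ for every pair of populations with (A-ii), $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2=\boldsymbol I_d$ and $\Delta_\mu\asymp d$ if and only if its kernel is Gaussian.*

### 3.2 Laplace kernel with growing sample sizes

The failure persists when $N$ grows polynomially.

**Theorem 2** *Let $N\le d^{1/11}$, and prescribe $0<\Delta_\mu=o(d/N)$. There are populations with this $\Delta_\mu$, with (A-ii), $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2=\boldsymbol I_d$ and uniformly bounded coordinates, for which every sequence of $L_1$-rules satisfies $e(1)+e(2)\to1$.*

**Theorem 3** *Assume (A-ii), (4) and uniformly bounded coordinates. If $\liminf\xi/d>0$ and $\min(n_1,n_2)\Delta_\mu/d\to\infty$, then both the SVM and the BC-SVM with the Laplace kernel are consistent.*

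Suppose that $n_1\asymp n_2$, $N\le d^{1/11}$ and $\boldsymbol\Sigma_i=\boldsymbol I_d$. Then $N\Delta_\mu/d\to\infty$ implies (4), so the worst-case threshold for bounded coordinates is $d/N$. The uncorrected SVM attains it, and no bias correction can lower its order. For the Gaussian BC-SVM, the much weaker condition $\Delta_\mu/(Nd)^{1/2}\to\infty$ suffices.

## 4 Laplace kernel under independent components

We now strengthen (A-ii). Fix $\beta\ge0$ and $K\ge1$.

**(A-iii)** In (A-ii), the components of $\boldsymbol z$ are independent, $E(z_k^4)\le K$, and

$$|E\exp(\mathrm itz_k)|^2\le(1+t^2/K)^{-\beta}\quad\text{for all }t\text{ and }k.$$

The diagonal entries of $\boldsymbol\Sigma_i$ lie in $[1/K,K]$.

There is no sparsity or mixing condition on $\boldsymbol\Gamma_i$. For $\beta=0$ the displayed inequality always holds, so discrete components are allowed. A standardized gamma variable with shape $\beta$ has squared modulus $(1+t^2/\beta)^{-\beta}$. A normal variable satisfies the condition for every $\beta$ with a suitable $K$.

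### 4.1 Geometric representation for the $L_1$ distance

Let $\theta=\max_i\mathrm{tr}(\boldsymbol\Sigma_i^2)^{1/2}/\mathrm{tr}(\boldsymbol\Sigma_i)$, which lies in $[d^{-1/2},1]$. Define

$$\omega_\beta(\theta)=\begin{cases}\theta^{1/2+\beta},&0\le\beta<1/2,\\ \theta\log(e/\theta),&\beta=1/2,\\ \theta,&\beta>1/2.\end{cases}$$

The main estimate concerns two linear forms in independent variables.

**Lemma 1** *Let $\boldsymbol z$ be as in (A-iii) with $0<\beta\le1$, and let $\boldsymbol w=\boldsymbol z-\boldsymbol z'$ for an independent copy $\boldsymbol z'$. For vectors with $\|\boldsymbol a\|^2,\|\boldsymbol b\|^2\in[1/K,K]$, put $\rho=\{(\boldsymbol a^{\mathrm T}\boldsymbol b)^2+\sum_ka_k^2b_k^2\}^{1/2}$. Then, for $t>0$,*

$$|\mathrm{Cov}(\cos t\boldsymbol a^{\mathrm T}\boldsymbol w,\cos t\boldsymbol b^{\mathrm T}\boldsymbol w)|\le C\Big\{\frac{\min(1,\rho^2t^4)}{(1+t)^{4\beta}}+\rho^2\min(1,t^4)\Big\},$$

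*where $C$ depends only on $\beta$ and $K$.*

**Theorem 4** *Assume (A-iii). For independent $\boldsymbol x,\boldsymbol x'\in\Pi_i$,*

$$\mathrm{Var}(\|\boldsymbol x-\boldsymbol x'\|_1)^{1/2}\le Cd\,\omega_\beta(\theta),$$

*where $C$ depends only on $\beta$ and $K$.*

For Gaussian vectors, the bound $Cd\theta$ is a standard consequence of the Hermite expansion of $|x|$; see, e.g., Arcones (1994). Theorem 4 extends it to every $\beta>1/2$.

### 4.2 Consistency of the BC-SVM

Let $F_{ir}$ be the distribution function of the $r$th coordinate under $\Pi_i$. Let $\tau_i=E\|\boldsymbol x-\boldsymbol x'\|_1/2$ for independent $\boldsymbol x,\boldsymbol x'\in\Pi_i$. Put

$$\Delta_L=\sum_{r=1}^d\int\{F_{1r}(t)-F_{2r}(t)\}^2dt,\qquad\Omega=\min\{\xi,\ \Delta_L+(\tau_1-\tau_2)^2/\xi\}.$$

**Theorem 5** *Assume (A-iii) and $Nd\,\omega_\beta(\theta)=o(\Omega)$. Then the Laplace kernel satisfies (A-i), and its BC-SVM is consistent. In particular, for fixed $N$ and $\xi\asymp d$, it is consistent if*

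$$\Delta_L/\{d\,\omega_\beta(\theta)\}\to\infty.\tag{6}$$

The theorem allows $\boldsymbol\mu_1=\boldsymbol\mu_2$ and $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2$.

**Remark 1** If $\Pi_2$ is a translate of $\Pi_1$ by a vector with bounded entries $\nu_r$, then $\Delta_L\ge c\Delta_\mu$ for some $c>0$. Indeed, by Chebyshev's inequality, $|F_{1r}-F_{2r}|$ has integral at least $|\nu_r|/2$ over an interval of length $2(2K)^{1/2}+|\nu_r|$. The Cauchy–Schwarz inequality gives the claim.

### 4.3 Sharpness of the condition

**Theorem 6** *Fix $\beta\ge0$, $n_1,n_2$ and $\varepsilon\in(0,1)$. Let $d^{-1/2}\le\vartheta_d\to0$ and $0<s_d=O\{d\,\omega_\beta(\vartheta_d)\}$. For large $d$ there are populations, translates of each other, which satisfy (A-iii) with $K$ depending only on $\beta$, have $\theta\asymp\vartheta_d$ and $\Delta_L\asymp\Delta_\mu=s_d$, and for which every sequence of $L_1$-rules satisfies (5).*

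Thus (6) cannot be weakened, for any $\beta$ and any order of $\theta\to0$. For fixed $N$, the Laplace BC-SVM attains the best worst-case signal order among all $L_1$-rules. The proof of Theorem 5 uses independence of the components only through Theorem 4, so the rate in Theorem 4 is also sharp.

Table 1 summarizes the case $\mathrm{tr}(\boldsymbol\Sigma_i^2)\asymp d$. The critical index $\beta=1/2$ is that of the $\chi_1^2$ components used in Sect. 5.1 of Nakayama et al. (2020).

**Table 1** Order that $\Delta_\mu$ must exceed in the worst case, for fixed $N$, $\mathrm{tr}(\boldsymbol\Sigma_i^2)\asymp d$ and translates as in Remark 1. For the Gaussian kernel, exceeding $d^{1/2}$ suffices in every row.

| Model | Laplace kernel |
|---|---|
| (A-ii) only | fails even at $\Delta_\mu=cd$ |
| (A-iii), $0\le\beta<1/2$ | $d^{3/4-\beta/2}$ |
| (A-iii), $\beta=1/2$ | $d^{1/2}\log d$ |
| (A-iii), $\beta>1/2$ | $d^{1/2}$ |

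**Remark 2** The lower bounds are worst-case statements. We do not claim that the exponent $1/11$ in Theorem 2 or the factor $N$ in Theorem 5 is optimal.

## 5 Appendix: proofs

Below, $c$ and $C$ are positive constants that do not depend on $d$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm or the matrix norm it induces.

### 5.1 Two lemmas for the lower bounds

In the examples of Sect. 3, we realize the two possible new observations as $\boldsymbol x_0$ and $\boldsymbol x_0+\boldsymbol\mu_2-\boldsymbol\mu_1$, with $\boldsymbol x_0\in\Pi_1$. Their distance vectors are $\boldsymbol Y^{(i)}=\boldsymbol H+\boldsymbol S^{(i)}$, where $\boldsymbol H$ comes from the masking part and $\boldsymbol S^{(i)}$ from the signal part. For any $h$-rule, $|1-e(1)-e(2)|$ is at most the expected total variation distance between the conditional laws of $\boldsymbol Y^{(1)}$ and $\boldsymbol Y^{(2)}$, given any $\sigma$-field that contains the training sample.

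Let $w$ be the difference of two independent uniform variables on $[-\sqrt3,\sqrt3]$. From (3),

$$0\le Eh(w+\nu)-Eh(w)=a\nu^2+\int(1-\cos t\nu)\frac{\sin^2(\sqrt3t)}{3t^2}\Lambda(dt)\le C_h\nu^2.$$

This and Hoeffding's inequality give

$$\|E(\boldsymbol S^{(2)}-\boldsymbol S^{(1)})\|_\infty\le C_h\Delta_\mu,\qquad\|\boldsymbol S^{(i)}-E\boldsymbol S^{(i)}\|_\infty=O_P\{(d\log N)^{1/2}\}.\tag{7}$$

The next two lemmas are in the spirit of the stratification method of Davydov et al. (1998).

**Lemma 2** *Let $\boldsymbol f$ be uniform on an axis-parallel cube in $\mathbb R^N$ of side $\ell$. Let $T$ map the cube into $\mathbb R^N$, and suppose that $T-\mathrm{id}$ is $\zeta$-Lipschitz for $\|\cdot\|_\infty$ with $\zeta<1$. Then the total variation distance between $T(\boldsymbol f)$ and $T(\boldsymbol f)+\boldsymbol v$ is at most*

$$\Big(\frac{1+\zeta+\|\boldsymbol v\|_\infty/\ell}{1-\zeta}\Big)^N-1.$$

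*Proof* The map $T$ has a $(1-\zeta)^{-1}$-Lipschitz inverse. Hence the two laws have densities $p_1,p_2\le\{(1-\zeta)\ell\}^{-N}$. Both are supported in one cube of side $(1+\zeta)\ell+\|\boldsymbol v\|_\infty$. The distance equals $\int\max(p_1,p_2)-1$, which gives the bound. □

Now let the masking part have $m$ groups. Suppose that group $b$ of $\boldsymbol x_j$, $0\le j\le N$, is generated from a latent variable $f_{jb}$, uniform on a compact interval $J$, and from noise variables. All these variables are independent. Let $H_{jb}(f)$ be the contribution of group $b$ to $D_h(\boldsymbol x_0,\boldsymbol x_j)$ when $f_{0b}$ is set to $f$.

**Lemma 3** *Fix $N$ and $\varepsilon\in(0,1)$. Let $g$ be continuous on $\{(f,f')\in J^2:f\ne f'\}$, and suppose that $g(f,f')\ne g(f,f'')$ for some $f\notin\{f',f''\}$. There are $m$ and $c_0>0$, depending only on $g,N,\varepsilon$, with the following property.*

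*Let $\sigma_d/d^{1/2}\to\infty$. Suppose that for every compact interval $I\subset J$ and every $f'\in J\setminus I$, given $f_{jb}=f'$, the function $H_{jb}$ is Lipschitz on $I$ and*

$$\operatorname*{ess\,sup}_{f\in I}|H_{jb}'(f)/\sigma_d-g(f,f')|=o_P(1).\tag{8}$$

*If $\limsup C_h\Delta_\mu/\sigma_d<c_0$, then every sequence of $h$-rules satisfies (5).*

*Proof* The columns $\boldsymbol g_b=(g(f_{0b},f_{jb}))_{1\le j\le N}$ are i.i.d. Given $f_{0b}$, the entries of $\boldsymbol g_b$ are independent. By continuity, they are nondegenerate for a set of $f_{0b}$ of positive measure. Hence the law of $\boldsymbol g_b$ is not carried by a proper subspace, and an infinite sequence of columns spans $\mathbb R^N$ almost surely. Choose $m$ and $M$ so that, with probability above $1-\varepsilon/3$, some $N$ of the first $m$ columns form a matrix whose inverse has norm at most $M/2$.

Choose $\zeta\in(0,1)$ with $\{(1+2\zeta)/(1-\zeta)\}^N\le1+\varepsilon/2$. Divide $J$ into cells of length $\ell$, and let $I_b$ be the closed cell containing $f_{0b}$, with midpoint $\bar f_b$. Let $\mathcal E$ be the event that there is a set $\mathcal B$ of $N$ groups such that

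- $f_{jb}\notin I_b$ for $1\le j\le N$ and $b\in\mathcal B$;
- $\boldsymbol A=(g(\bar f_b,f_{jb}))_{j\le N,\,b\in\mathcal B}$ satisfies $\|\boldsymbol A^{-1}\|_\infty\le M$;
- $|g(f,f_{jb})-A_{jb}|\le\zeta/(2MN)$ for these $j,b$ and all $f\in I_b$.

By continuity, we can fix $\ell$ so small that $P(\mathcal E)\ge1-\varepsilon/2$. The event $\mathcal E$ and the first admissible $\mathcal B$ are determined by the cells and the training latent variables.

On $\mathcal E$, condition on everything except the positions of $f_{0b}$, $b\in\mathcal B$, within their cells. These positions are then uniform on a cube of side $\ell$. Regard $T=\boldsymbol A^{-1}\boldsymbol H/\sigma_d$ as a function of them, and put $c_0=\zeta\ell/M$. Outside an event of probability $o(1)$, (8) shows that $T-\mathrm{id}$ is $\zeta$-Lipschitz, and (7) shows that

$$\|\boldsymbol A^{-1}(\boldsymbol S^{(2)}-\boldsymbol S^{(1)})\|_\infty/\sigma_d\le\zeta\ell.$$

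By Lemma 2, the conditional total variation distance is then at most $\varepsilon/2$. Adding $P(\mathcal E^c)$ proves (5). □

### 5.2 Proofs of Theorem 1 and Corollary 1

Let $J=[0,1/2]$ and $q=\lfloor d/(2m)\rfloor$. Put $G(f,f')=Eh(x-x')$, where $x,x'$ are independent coordinates (1) with latent values $f,f'$. This is an average of 16 functions, one for each pattern of signs.

On $J$, the function $(1-f^2)^{1/2}+f$ increases strictly from 1, while $(1-f^2)^{1/2}-f$ decreases strictly from 1 and stays positive. Hence $x\ne x'$ whenever $f\ne f'$, and all 16 functions are continuously differentiable off the diagonal. The function $H_{jb}/q$ is the same average with empirical frequencies in place of $1/16$. Thus (8) holds with $\sigma_d=q$ and $g=\partial G/\partial f$.

Suppose that $g(f,f')=g(f,f'')$ whenever $f\notin\{f',f''\}$. Then the continuous function $G(\cdot,f')-G(\cdot,f'')$ is constant. The characteristic function of (1) given $f$ is $\chi_f(t)=\cos\{t(1-f^2)^{1/2}\}\cos(tf)$. By (3), for all $f',f''$,

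$$0=2G(f',f'')-G(f',f')-G(f'',f'')=\int(\chi_{f'}-\chi_{f''})^2d\Lambda.$$

Since $h$ is not quadratic, $\Lambda\ne0$. Using rational $f',f''$ and continuity, we find $t>0$ for which $\chi_f(t)$ is constant in $f$. The entire function $\alpha\mapsto\cos(t\cos\alpha)\cos(t\sin\alpha)$ is then constant. This is impossible, because it has complex zeros and does not vanish identically.

Lemma 3 therefore applies. Since $q\sim d/(2m)$, it gives Theorem 1. Corollary 1 follows from Theorem 1 and Sect. 2.2. □

### 5.3 Proof of Theorem 2

We first check that $G$ equals (2) for $h(x)=|x|$. Given $u\ne u'$, the mean of $|x-x'|$ is $(1-f^2)^{1/2}+(1-f'^2)^{1/2}$. Given $u=u'$, it is $|f-f'|$ if $v=v'$, and $f+f'$ if $v\ne v'$. Here we used $(|a+b|+|a-b|)/2=\max(|a|,|b|)$. Averaging gives (2), so that

$$2g(f,f')=1\{f>f'\}-f(1-f^2)^{-1/2}.\tag{9}$$

Put $L=\lceil\log d\rceil$. The masking part has two independent blocks. The first absorbs the sampling fluctuations, and the second absorbs the signal.

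*First block.* Take $m=N^2L^2$ groups of type (1), each of size $q=\lfloor d/(4m)\rfloor$. Let the latent variables be uniform on $[0,N\ell]$, where $\ell=1/(N^2L)$.

Call group $b$ good for $j$ if $f_{0b}\in[\ell,2\ell]$, $f_{jb}<\ell$, and $f_{j'b}>2\ell$ for all other training indices $j'$. As $N\ge4$, this has probability

$$N^{-2}(1-2/N)^{N-1}\ge e^{-4}N^{-2}.$$

With probability tending to one, each $j$ therefore has a good group. Let $b_j$ be the first one. The $b_j$ are distinct.

By Hoeffding's inequality, with probability tending to one, all sign-pattern frequencies are within $C(L/q)^{1/2}$ of $1/16$. The 16 functions have derivatives bounded by 2. Hence (9) gives

$$|2H_{jb_l}'(f)/q-1\{j=l\}|\le C\{\ell+(L/q)^{1/2}\}\quad\text{for }f\in[\ell,2\ell].$$

Condition on everything except the positions of the $f_{0b_l}$ in $[\ell,2\ell]$. Apply Lemma 2 to $T=2\boldsymbol H_1/q$, where $\boldsymbol H_1$ is the contribution of this block, with $\zeta=CN\{\ell+(L/q)^{1/2}\}$. Since $N\le d^{1/11}$,

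$$N\zeta=O(L^{-1}+N^3L^{3/2}d^{-1/2})\to0,\qquad\frac{N(dL)^{1/2}}{q\ell}=O(N^5L^{7/2}d^{-1/2})\to0.$$

We obtain the following fact.

(∗) Let $\boldsymbol v$ be a function of the variables outside the first block, with $\|\boldsymbol v\|_\infty=O_P\{(dL)^{1/2}\}$. Adding $\boldsymbol v$ to $\boldsymbol Y^{(i)}$ changes the decision probabilities of every $L_1$-rule by $o(1)$, uniformly in the rule.

*Second block.* Take $m'=\lceil\min(NL,d/\Delta_\mu)\rceil$ groups of size $q'=\lfloor d/(4m')\rfloor$. Note that $m'/N\to\infty$. Each group of each observation has an independent latent variable $s$ with density $\cos^2(\pi s/2)$ on $[-1,1]$. Given $s$, its coordinates are i.i.d. with law

$$\tfrac12(1+s)P_++\tfrac12(1-s)P_-.$$

Here $P_+$ is the law of a random sign, and $P_-$ has masses $1/4,1/2,1/4$ at $-\sqrt2,0,\sqrt2$. Both laws are standardized. As in Sect. 3.1, (A-ii) holds with $\boldsymbol\Sigma_i=\boldsymbol I_d$, and all coordinates are bounded.

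The mean absolute differences for the pairs $(P_+,P_+)$, $(P_-,P_-)$ and $(P_+,P_-)$ are $1$, $3\sqrt2/4$ and $(1+\sqrt2)/2$. Therefore

$$E(|x-x'|\mid s,s')=a_0+a_1(s+s')-a_2ss',\qquad a_2=\sqrt2/16,$$

with constants $a_0,a_1$. Let $\boldsymbol W$ be the $N\times m'$ matrix of training latent variables, and let $\boldsymbol s_0$ be the latent vector of $\boldsymbol x_0$. By Hoeffding's inequality, this block contributes $\boldsymbol y_*+\boldsymbol B\boldsymbol s_0$ to $\boldsymbol Y^{(i)}$, up to an error $O_P\{(dL)^{1/2}\}$ in $\|\cdot\|_\infty$. Here $\boldsymbol y_*$ depends only on $\boldsymbol W$, and $\boldsymbol B=q'(a_1\boldsymbol1_N\boldsymbol1_{m'}^{\mathrm T}-a_2\boldsymbol W)$. By (∗) and (7), we may replace $\boldsymbol Y^{(i)}$ with

$$\boldsymbol H_1+\boldsymbol y_*+\boldsymbol B\boldsymbol s_0+E\boldsymbol S^{(i)}.\tag{10}$$

An $m'\times N$ matrix with i.i.d. bounded standardized entries has least singular value at least $\sqrt{m'}-C(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.6.1). Also, $\|\boldsymbol W\boldsymbol1_{m'}\|^2/m'=O_P(N)=o_P(m')$. Projecting orthogonally to $\boldsymbol1_{m'}$, we get, with probability tending to one,

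$$\boldsymbol B\boldsymbol B^{\mathrm T}\succeq(q'a_2)^2\,\boldsymbol W(\boldsymbol I-\boldsymbol1_{m'}\boldsymbol1_{m'}^{\mathrm T}/m')\boldsymbol W^{\mathrm T}\succeq cq'^2m'\boldsymbol I_N.$$

Hence $\boldsymbol B\boldsymbol s_*=E(\boldsymbol S^{(2)}-\boldsymbol S^{(1)})$ has a solution, depending only on $\boldsymbol W$, with

$$\|\boldsymbol s_*\|\le C(Nm')^{1/2}\Delta_\mu/d\le C(N\Delta_\mu/d)^{1/2}\to0.$$

The two vectors (10) differ by the substitution of $\boldsymbol s_0+\boldsymbol s_*$ for $\boldsymbol s_0$. The density $p$ of $\boldsymbol s_0$ is continuously differentiable and has Fisher information matrix $\pi^2\boldsymbol I$. The total variation distance caused by the substitution is thus at most $\frac12\int|\boldsymbol s_*^{\mathrm T}\nabla p|\le\pi\|\boldsymbol s_*\|/2$. Since $\boldsymbol s_0$ is independent of $\boldsymbol H_1$ and all training variables, the result follows. □

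### 5.4 Proof of Theorem 3

We use a leave-one-out argument of the type of Vapnik and Chapelle (2000). Let the coordinates be bounded by $K$. Define $\Phi(\boldsymbol x)=(\mathrm{sign}(x_r-t)/2)_{r\le d,\,|t|\le K}$ as an element of an $L_2$ space. Then $\|\Phi(\boldsymbol x)-\Phi(\boldsymbol y)\|^2=\|\boldsymbol x-\boldsymbol y\|_1$ and $\|\Phi(\boldsymbol x)\|^2=Kd/2$. Expanding the exponential and projecting on the functions constant in $t$ gives

$$k(\boldsymbol x,\boldsymbol y)=e^{-Kd/\xi}\exp\{2\langle\Phi(\boldsymbol x),\Phi(\boldsymbol y)\rangle/\xi\}\succeq e^{-Kd/\xi}\,\boldsymbol x^{\mathrm T}\boldsymbol y/(K\xi),\tag{11}$$

in the sense that the difference is a positive semidefinite kernel. Squared distances between feature vectors of $k$ are at most $D^2=4Kd/\xi$.

Add $\boldsymbol x_0$, with its true label, to the sample. Let $\mathcal E$ be the event that each of the $N+1$ points satisfies $|(\boldsymbol\mu_2-\boldsymbol\mu_1)^{\mathrm T}(\boldsymbol x_j-E\boldsymbol x_j)|\le\Delta_\mu/4$. Under (A-ii), the fourth moment of this projection is at most $C\Delta_\mu^2\mathrm{tr}(\boldsymbol\Sigma_i^2)$. Hence $P(\mathcal E)\to1$ by (4). On $\mathcal E$, the convex hulls of the two classes have squared distance at least $\Delta_\mu/4$. By (11), the squared distance $\varrho^2$ between their hulls in feature space is at least $c\Delta_\mu/\xi$.

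Work on $\mathcal E$. Let $V$ be the optimal value of the SVM on all $N+1$ points, with multipliers $\alpha_j$, so that $\sum_j\alpha_j=4/\varrho^2$. Let $V_j$ and $\hat y_{-j}$ be the value and the solution without point $j$. Put $s_j=\max\{0,1-t_j\hat y_{-j}(\boldsymbol x_j)\}$.

Evaluating the full Lagrangian at $\hat y_{-j}$ gives $V\le V_j+\alpha_js_j$. If $s_j>0$, start from the reduced dual solution and add $\lambda>0$ to the multipliers of point $j$ and of a support vector of the other class. The dual objective gains at least $\lambda s_j-\lambda^2D^2/2$, so that $V\ge V_j+s_j^2/(2D^2)$. Therefore $s_j\le2D^2\alpha_j$, and

$$\sum_js_j\le8D^2/\varrho^2\le Cd/\Delta_\mu.$$

For $\boldsymbol x_0\in\Pi_i$, exchangeability within the class yields $E(s_01_{\mathcal E})\le Cd/(n_i\Delta_\mu)\to0$. Thus $t_0\hat y(\boldsymbol x_0)\ge1-o_P(1)$. Finally, $0\le\hat\eta_i\le D^2/2$, and $\hat\Delta_*\ge\varrho^2$ on $\mathcal E$. The correction term is therefore $o_P(1)$. □

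### 5.5 Proof of Lemma 1

Each cosine has variance at most $C\min(1,t^4)$, by the fourth-moment bound. This settles the case $\rho>1/(10K)$. Assume from now on that $\rho\le1/(10K)$.

Let $\varphi_k(x)=E\cos(xw_k)=|Ee^{\mathrm ixz_k}|^2$ and $\varphi(\boldsymbol c)=\prod_k\varphi_k(c_k)$. Put $u_k=\max(|a_k|,|b_k|)$ and $v_k=a_kb_k/u_k$, with $v_k=0$ if $u_k=0$. Write $\boldsymbol U=t\boldsymbol u$ and $\boldsymbol V=t\boldsymbol v$. Since each $\varphi_k$ is even, the covariance equals

$$\mathcal C=\tfrac12\{\varphi(\boldsymbol U+\boldsymbol V)+\varphi(\boldsymbol U-\boldsymbol V)\}-\varphi(\boldsymbol U)\varphi(\boldsymbol V).$$

*Step 1: decay in $t$.* Let $\boldsymbol c$ be one of $\boldsymbol u$ and $\boldsymbol u\pm\boldsymbol v$. We claim that $\|\boldsymbol c\|^2-c_k^2\ge1/(2K)$ for every $k$. For $\boldsymbol c=\boldsymbol u$, the left side is at least $1/K-\min(a_k^2,b_k^2)\ge1/K-\rho$. For $\boldsymbol c=\boldsymbol u\pm\boldsymbol v$, we have $|c_k|=|a_k\pm b_k|$, and the claim follows from

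$$\|\boldsymbol c\|^2\ge\|\boldsymbol a\|^2+\|\boldsymbol b\|^2-2\rho,\qquad c_k^2\le\max(a_k^2,b_k^2)+3\rho.$$

Consequently $\sum_{k<l}c_k^2c_l^2\ge1/(8K^2)$. Expanding the product, we get

$$\prod_k\{1+t^2c_k^2/(8K)\}^{-\beta}\le C(1+t)^{-4\beta}.\tag{12}$$

Hence $|\mathcal C|\le C(1+t)^{-4\beta}$. It remains to gain a factor $R^2$ when $R=\rho t^2\le1/32$.

*Step 2: reduction to a second difference.* We have

$$|V_k|\le U_k,\qquad\Big|\sum_kU_kV_k\Big|\le R,\qquad\sum_kU_k^2V_k^2\le R^2.$$

Let $\mathcal S=\{k:U_k\le1/4\}$, let $\mathcal L$ be its complement, and put $Z=\sum_k\min(U_k^2,1)$. For $k\in\mathcal L$, we have $|V_k|\le4R\le U_k/2$. Moreover,

$$\sum_{\mathcal L}V_k^2\le16R^2,\qquad\sum_{\mathcal L}|U_kV_k|\le4RZ^{1/2}.\tag{13}$$

Note that $\varphi_k(x)\ge1-x^2$. For $|x|\le1/2$, the function $l_k=\log\varphi_k$ satisfies $l_k''(x)=-2+O(x^2)$ uniformly in $k$, by the fourth-moment bound. For $|s|\le1$, define

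$$P(s)=\prod_{\mathcal L}\varphi_k(U_k+sV_k),\qquad Q(s)=\sum_{\mathcal S}\{l_k(U_k+sV_k)-l_k(sV_k)\},\qquad F=Pe^Q.$$

Then

$$\mathcal C=\prod_{\mathcal S}\varphi_k(V_k)\Big\{\frac{F(1)+F(-1)}2-F(0)\prod_{\mathcal L}\varphi_k(V_k)\Big\}.$$

By (13),

$$|\mathcal C|\le\sup_{|s|\le1}|F''(s)|+16R^2F(0).\tag{14}$$

*Step 3: derivatives.* The expansion of $l_k''$ gives

$$Q'(s)=\sum_{\mathcal S}U_kV_k\{-2+O(U_k^2)\},\qquad Q''(s)=\sum_{\mathcal S}O(U_k^2V_k^2).$$

By (13) and the Cauchy–Schwarz inequality, $|Q'|\le CR(1+Z^{1/2})$ and $|Q''|\le CR^2$. With $e_k=\{1+U_k^2/(4K)\}^{-\beta}$, it follows that

$$e^{Q(s)}\le Ce^{CZ^{1/2}}\prod_{\mathcal S}e_k.$$

For $k\in\mathcal L$, the factor $p_k(s)=\varphi_k(U_k+sV_k)$ is at most $e_k$. Also $e_k^{-1}\le17U_k^2$, because $\beta\le1$. Since $|\varphi_k'|\le2\varphi_k^{1/2}$ and $|\varphi_k''|\le2$, we get

$$|p_k'|\le C|U_kV_k|e_k,\qquad|p_k''|\le CU_k^2V_k^2e_k.$$

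By (13), $|P^{(j)}|\le(CRZ^{1/2})^j\prod_{\mathcal L}e_k$ for $j=0,1,2$. Substituting these bounds in (14) gives

$$|\mathcal C|\le CR^2(1+Z)e^{CZ^{1/2}}\prod_ke_k.$$

Finally, $1+y\ge(1+y/2)e^{\min(y,1)/4}$ for $y\ge0$. Together with (12) and $\beta>0$, this gives $\prod_ke_k\le Ce^{-cZ}(1+t)^{-4\beta}$. Since $(1+Z)e^{CZ^{1/2}-cZ}$ is bounded, $|\mathcal C|\le CR^2(1+t)^{-4\beta}$. □

### 5.6 Proof of Theorem 4

Drop the index $i$ and write $\boldsymbol X=\boldsymbol x-\boldsymbol x'=\boldsymbol\Gamma\boldsymbol w$.

First let $\beta>0$. We may assume $\beta\le1$, since (A-iii) for a larger index implies it for $\beta=1$. Let $\rho_{rs}$ be the quantity of Lemma 1 for rows $r$ and $s$ of $\boldsymbol\Gamma$. Then

$$\sum_{r,s}\rho_{rs}^2=\mathrm{tr}(\boldsymbol\Sigma^2)+\sum_k(\boldsymbol\Gamma^{\mathrm T}\boldsymbol\Gamma)_{kk}^2\le2\,\mathrm{tr}(\boldsymbol\Sigma^2)\le Cd^2\theta^2.$$

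Summing the bound of Lemma 1 gives

$$\mathrm{Var}\Big(\sum_r\cos tX_r\Big)^{1/2}\le Cd\Big\{\frac{\min(1,\theta t^2)}{(1+t)^{2\beta}}+\theta\min(1,t^2)\Big\}.$$

We use $|x|=(2/\pi)\int_0^\infty(1-\cos tx)t^{-2}dt$, as in the theory of distance covariance (Székely et al. 2007). By Minkowski's inequality,

$$\mathrm{Var}(\|\boldsymbol X\|_1)^{1/2}\le Cd\Big\{\theta\int_0^{\theta^{-1/2}}\frac{dt}{(1+t)^{2\beta}}+\int_{\theta^{-1/2}}^\infty\frac{dt}{t^{2+2\beta}}+\theta\Big\}\le Cd\,\omega_\beta(\theta).$$

Now let $\beta=0$. Let $\boldsymbol w'$ be an independent copy of $\boldsymbol w$, and let $\boldsymbol w^{(k)}$ be $\boldsymbol w$ with $w_k$ replaced by $w_k'$. The Efron–Stein inequality states that $\mathrm{Var}f(\boldsymbol w)\le\sum_kE\{f(\boldsymbol w)-f(\boldsymbol w^{(k)})\}_+^2$ (Boucheron et al. 2013, Theorem 3.1). The convex function $f(\boldsymbol w)=\|\boldsymbol\Gamma\boldsymbol w\|_1$ has the subgradient $\boldsymbol\Gamma^{\mathrm T}\mathrm{sign}(\boldsymbol X)$. With $\boldsymbol D=\mathrm{diag}(\boldsymbol w-\boldsymbol w')$ and the Frobenius norm $\|\cdot\|_F$, we obtain

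$$\mathrm{Var}(\|\boldsymbol X\|_1)\le E\|\boldsymbol D\boldsymbol\Gamma^{\mathrm T}\mathrm{sign}(\boldsymbol X)\|^2\le d\,E\|\boldsymbol\Gamma\boldsymbol D^2\boldsymbol\Gamma^{\mathrm T}\|_F.$$

Moreover,

$$E\|\boldsymbol\Gamma\boldsymbol D^2\boldsymbol\Gamma^{\mathrm T}\|_F^2=\sum_{k,l}E(D_{kk}^2D_{ll}^2)(\boldsymbol\Gamma^{\mathrm T}\boldsymbol\Gamma)_{kl}^2\le C\,\mathrm{tr}(\boldsymbol\Sigma^2).$$

The variance is thus at most $Cd^2\theta$. □

### 5.7 Proof of Theorem 5

Let $\Psi(\boldsymbol x)=(1\{x_r\le t\}-1\{0\le t\})_{r\le d,\,t\in\mathbb R}$, so that $\|\Psi(\boldsymbol x)-\Psi(\boldsymbol y)\|^2=\|\boldsymbol x-\boldsymbol y\|_1$ in $L_2$. Let $m_i$ and $\mathcal V_i$ be the mean and the covariance operator of $\Psi$ under $\Pi_i$. For $\boldsymbol x_j\in\Pi_i$, put $U_j=\Psi(\boldsymbol x_j)-m_i$. Then $E\|U_j\|^2=\tau_i$ and $\|m_1-m_2\|^2=\Delta_L$.

Write $\sigma=d\,\omega_\beta(\theta)$. For two independent observations from $\Pi_i$, Theorem 4 gives

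$$2\,\mathrm{Var}(\|U\|^2)+4\,\mathrm{tr}(\mathcal V_i^2)=\mathrm{Var}(\|U-U'\|^2)\le C\sigma^2.$$

It follows that $E\langle U_j,U_l\rangle^2\le C\sigma^2$ for all $j\ne l$, and that $E\langle m_1-m_2,U_j\rangle^2\le C\Delta_L\sigma$. We apply Chebyshev's inequality with a union bound, using $N\sigma=o(\Omega)$. Uniformly over distinct pairs, the within-class distances are $2\tau_i+o_P(\Omega)$. The between-class distances are $\tau_1+\tau_2+\Delta_L+r_{jl}$, where

$$\max|r_{jl}|=o_P\{\Omega+(\Omega\Delta_L)^{1/2}\}.$$

Put $\kappa_{ii}=e^{-2\tau_i/\xi}$, $\kappa_{12}=e^{-(\tau_1+\tau_2+\Delta_L)/\xi}$ and $\psi=\max_i\kappa_{ii}$. With $a=|\tau_1-\tau_2|/\xi$ and $b=\Delta_L/\xi$,

$$\Delta/\psi=(1-e^{-a})^2+2e^{-a}(1-e^{-b})\ge c\min(1,a^2+b)=c\,\Omega/\xi.$$

As $\Omega\le\xi$, the within-class kernel values are $\kappa_{ii}+o_P(\psi\Omega/\xi)$. With probability tending to one, $\max|r_{jl}|\le\xi+\Delta_L/2$. Hence, for between-class pairs,

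$$|k(\boldsymbol x_j,\boldsymbol x_l)-\kappa_{12}|\le C\psi e^{-b/2}|r_{jl}|/\xi=o_P(\psi\Omega/\xi),$$

where we used $\Delta_Le^{-b}\le\min(\Delta_L,\xi)\le\Omega$. This proves (A-i), and consistency follows from Sect. 2.2. For the last assertion, $\Delta_L\le E\|\boldsymbol x-\boldsymbol y\|_1=O(d)$ for $\boldsymbol x\in\Pi_1$ and $\boldsymbol y\in\Pi_2$, so that $\Omega\ge c\Delta_L$ when $\xi\asymp d$. □

### 5.8 Proof of Theorem 6

Let $\lambda=M\vartheta_d^{1/2}$, where $M$ is a large constant. In both constructions below, a number of coordinates of order $d$ have uniform or normal marginals $F$ and are shifted by a common $\nu\to0$. The other marginals coincide. Since $\int\{F(t)-F(t-\nu)\}^2dt\sim\nu^2\int(F')^2$, we have $\Delta_L\asymp\Delta_\mu$.

*Case $\beta>1/2$.* Take normal populations with common covariance $\boldsymbol I_d+\lambda^2\boldsymbol1_d\boldsymbol1_d^{\mathrm T}$ and $\boldsymbol\mu_2-\boldsymbol\mu_1=(s_d/d)^{1/2}\boldsymbol1_d$. Then (A-iii) holds and $\theta\asymp\vartheta_d$. The squared Mahalanobis distance is $s_d/(1+\lambda^2d)\le C/M^2$, with $C$ independent of $M$. For large $M$, the total variation distance between $\Pi_1$ and $\Pi_2$ is at most $\varepsilon$. Hence (5) holds for every classifier.

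*Case $\beta\le1/2$.* Use the signal part of Sect. 3 with $\Delta_\mu=s_d$. Take $m$ masking groups of size $q=\lfloor d/(2m)\rfloor$, and in group $b$ let

$$x_r=z_r+\lambda f_b,$$

where $f_b$ is uniform on $J=[-\sqrt3,\sqrt3]$. The $z_r$ are independent random signs if $\beta=0$, and independent standardized gamma variables with shape $\beta$ otherwise. The uniform components satisfy $\sin^2(\sqrt3t)/(3t^2)\le(1+t^2)^{-1}$, so (A-iii) holds. Also,

$$\mathrm{tr}(\boldsymbol\Sigma_i^2)=d-m+m(1+q\lambda^2)^2\asymp d^2\vartheta_d^2.$$

Let $w=z_r-z_r'$ and $\pi(x)=P(|w|<x)$. As $x\downarrow0$,

$$\pi(x)\sim c_\beta x^{2\beta}\quad(0\le\beta<1/2),\qquad\pi(x)\sim c_\beta x\log(1/x)\quad(\beta=1/2),\tag{15}$$

with $c_\beta>0$. For $\beta=0$ this is immediate. For $\beta>0$, up to scaling, the density of $w$ at $x>0$ is proportional to

$$e^{-x}\int_0^\infty\{y(y+x)\}^{\beta-1}e^{-2y}dy.$$

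If $\beta<1/2$, the substitution $y=xu$ shows that this is asymptotic to a constant times $x^{2\beta-1}$. If $\beta=1/2$, it is asymptotic to $\log(1/x)$. This proves (15).

Put $\sigma_d=q\lambda\pi(\lambda)$. Given $f_{jb}=f'$,

$$H_{jb}'(f)=\lambda\sum_{r=1}^q\mathrm{sign}\{w_r+\lambda(f-f')\}$$

for almost every $f$, with i.i.d. copies $w_r$ of $w$. Fix $f\ne f'$ and divide the right side by $\sigma_d$. By symmetry of $w$ and (15), its mean tends to

$$g(f,f')=\mathrm{sign}(f-f')|f-f'|^{2\beta}.$$

Its variance is at most $1/\{q\pi(\lambda)^2\}$, which tends to zero because $\pi(\lambda)\ge c\lambda\ge cd^{-1/4}$. The right side is monotone in $f$, and the limit is continuous away from $f'$. The convergence is therefore uniform on compact intervals that avoid $f'$, which proves (8).

The function $g$ does not depend on $M$, so neither do the constants $m$ and $c_0$ of Lemma 3. By (15),

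$$\sigma_d\sim c_\beta'M^{1+2\beta}m^{-1}d\,\omega_\beta(\vartheta_d),$$

where $c_\beta'>0$ depends only on $\beta$. In particular, $\sigma_d/d^{1/2}\to\infty$, since $\omega_\beta(\vartheta_d)/\vartheta_d\to\infty$. Choose $M$ so large that $\limsup C_hs_d/\sigma_d<c_0$. Lemma 3 then gives (5). □
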